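\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sG}{\sigma_{\mathrm G}}
\newcommand{\sB}{\sigma_{\mathrm B}}
\DeclareMathOperator{\sud}{sud}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Sums, trees and type for some canonical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

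\begin{abstract}
Call a separation tree additive if its leaves form a Minkowski sum with one
summand for each generation. We ask whether additive trees determine the
expected supremum of a Gaussian or Bernoulli process on a compact convex
symmetric set $K\subset\R^d$. They do if the norm with unit ball $K$ has type
$p>1$, with constants that depend on $p$ and on the type constant, but not on
the dimension or the position of $K$. In this case $K$ contains an orthogonal
sum of convex bodies of dimensions $1,2,4,\ldots$ whose volumes give the order
of its Gaussian width. Moreover, every linear process which satisfies the
Euclidean Sudakov minoration satisfies the majorizing-measure lower bound on
$K$.

Without the type assumption, the tree estimate and the last implication can
both fail by a factor of order $\log d$, and by no more. Each of them, when
required for all linear images of finite-dimensional sections of the unit
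ball, characterizes the Banach spaces of non-trivial type.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $Y$ be a centered integrable random vector in $\R^d$. For a bounded
non-empty set $T\subset\R^d$, put
\[
h_T(y):=\sup_{t\in T}\langle y,t\rangle,
\qquad
w_Y(T):=\E h_T(Y).
\]
We write $w(T)$ when $Y$ is a standard Gaussian vector $g$, and $b(T)$ when
$Y$ is a vector of independent signs.

Talagrand described $w(T)$ by majorizing measures \cite{tala1}, and Bednorz
and Lata{\l}a obtained the corresponding description of $b(T)$ \cite{bl}. The
Gaussian lower bound can be expressed by trees of separated subsets; see
\cite{gz,talab}. Hu, Ulyanov and Wang introduced parameterized separation
trees for variables with regular log-concave tails \cite{huw}. Hu, Wang and Wu
extended them to abstract families of distances \cite{hww}. They conjectured
that these trees determine $b(T)$, and proved this for bounded convex
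unconditional sets.

The tree built in \cite[Section~6]{hww} has a special form. All nodes of one
generation branch in the same way, up to translation, so that the leaves form
a Minkowski sum $S_1+\cdots+S_q$. The lower bound given by such a tree needs
neither concentration nor a growth condition. Indeed,
\begin{equation}\label{eq:additive}
w_Y(S_1+\cdots+S_q)=w_Y(S_1)+\cdots+w_Y(S_q),
\end{equation}
and each term is estimated by Sudakov's minoration. This suggests two
questions, which we have not seen in the literature. For which convex sets do
trees of this form give the right order of the expected supremum? On which
convex sets does Sudakov's minoration, with no other assumption on the process,
imply the majorizing-measure lower bound? We show that both are governed by
Rademacher type, and we find the order of the worst loss in $\R^d$.

Several earlier results are related. If all summands are required to be
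segments, in any number, one arrives at the Gaussian average property of
Casazza and Nielsen \cite{cn}. It holds when the norm $h_K$ has type $2$ or
comes from a lattice of finite cotype, but it fails for some Schatten balls;
see Section~\ref{sec:examples}. The reverse Urysohn inequality of Figiel and
Tomczak-Jaegermann \cite{ft}, together with Pisier's theorem \cite{pis},
expresses the width of a body of non-trivial type by its volume, but only in a
suitable position. In an arbitrary position, Milman and Pisier \cite{mp} bound
the width from both sides by volumes of projections. Their two bounds can
differ by a factor $\log d$ even for ellipsoids. Geometric upper bounds for
convex sets are studied in \cite{vh} and \cite[Chapter~4]{talab}. As for the
second question, Lata{\l}a \cite{lat} derives chaining lower bounds from
Sudakov minoration combined with concentration. Pathak and Zhivotovskiy
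\cite{pz} derive them from a bound on the relative entropy between translates
of the law.

Let us fix the notation. We write $a\lesssim b$ if $a\le Lb$ with $L$
universal, and $a\asymp b$ if $a\lesssim b\lesssim a$. Subscripts list the
parameters on which the constant may depend. Put $N_n=2^{2^n}$ and fix
$r\ge4$. The Gaussian and Bernoulli families of distances are
\[
\varphi^{\mathrm G}_j(s,t)=r^{2j}\|s-t\|_2^2,
\qquad
\varphi^{\mathrm B}_j(s,t)=\psi\bigl(r^j(s-t)\bigr)^2,
\qquad
\psi(x):=\Bigl(\sum_i x_i^2\wedge1\Bigr)^{1/2}.
\]
Let $j_0$ be the largest integer such that the Euclidean diameter of $T$ is at
most $r^{-j_0}$. If $T$ is a point, put $r^{-j_0}=0$.

\begin{definition}\label{def:tree}
An \emph{additive $\varphi$-tree} in $T$ consists of a finite set
$I\subset\{1,2,\ldots\}$ and, for $n\in I$, integers $j_n$ and sets
$S_n\subset\R^d$ with $|S_n|=N_n/2$, such that $\sum_{n\in I}S_n\subset T$ and
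\[
\varphi_{j_n+2}\Bigl(\sum_{m\in I}s_m,\sum_{m\in I}s'_m\Bigr)>2^n
\]
whenever $s_m,s'_m\in S_m$ and $n$ is the first index with $s_n\ne s'_n$. No
condition is imposed if $I=\emptyset$. Put
\[
\sigma_\varphi(T):=r^{-j_0}+\sup\sum_{n\in I}2^nr^{-j_n},
\]
where the supremum runs over all additive $\varphi$-trees in $T$.
\end{definition}

We write $\sG$ and $\sB$ for the two families above. The sets obtained by
fixing the first few summands, together with the root $T$, form a
parameterized separation tree in the sense of \cite{hww}. Hence
$\sigma_\varphi\le\rho_\varphi$, where $\rho_\varphi$ is the tree functional
of that paper.

A set is \emph{$a$-separated} if its distinct points are at Euclidean distance
at least $a$. Let $\sud(T)$ be the supremum of $a\sqrt{\log|S|}$ over all
$a>0$ and all finite $a$-separated sets $S\subset T$.

\begin{definition}
A centered integrable random vector $Y$ in $\R^d$ is a \emph{Sudakov vector}
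if $w_Y(S)\ge\sud(S)$ for every finite non-empty $S\subset\R^d$.
\end{definition}

A universal multiple of $g$ is a Sudakov vector. The definition requires no
independence, density or higher moments.

A normed space has \emph{type $(p,\tau)$}, where $1<p\le2$, if
\[
\Bigl(\E\Bigl\|\sum_i\varepsilon_ix_i\Bigr\|^2\Bigr)^{1/2}
\le\tau\Bigl(\sum_i\|x_i\|^p\Bigr)^{1/p}
\]
for all finite families $(x_i)$, where the $\varepsilon_i$ are independent
signs. A compact convex symmetric set $K$ has type $(p,\tau)$ if its span does,
under the norm $\|\cdot\|_K$ with unit ball $K$. This property passes to
central sections and to linear images. For a subspace $H\subset\R^d$ with
Euclidean unit ball $B_H$ and a compact set $C\subset H$, put
\[
\vrad(C):=\bigl(\vol_H(C)/\vol_H(B_H)\bigr)^{1/\dim H}.
\]

The first result is geometric.

\begin{theorem}\label{m-1}
Let $K\subset\R^d$, $K\ne\{0\}$, be a compact convex symmetric set of type
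$(p,\tau)$. There are mutually orthogonal subspaces $H_0,\ldots,H_q$ with
$\dim H_n=2^n$, numbers $R_n\ge0$, and compact convex symmetric sets
$C_n\subset B_{H_n}$ with $\vrad(C_n)\ge1/10$, such that
\[
\sum_{n=0}^qR_nC_n\subset K,
\qquad
w(K)\lesssim_{p,\tau}\sum_{n=0}^q2^{n/2}R_n.
\]
\end{theorem}

By Urysohn's inequality and \eqref{eq:additive}, it follows that for such $K$
\[
w(K)\asymp_{p,\tau}
\sup\Bigl\{\sum_n2^{n/2}\vrad(K_n):\
\sum_nK_n\subset K\Bigr\},
\]
where $K_n$ ranges over the compact convex subsets of $2^n$-dimensional
subspaces. This formula holds in every position and has no logarithmic gap.

The next theorem answers both questions for the same class of sets.

\begin{theorem}\label{m-2}
Let $K\subset\R^d$ be a compact convex symmetric set of type $(p,\tau)$. Then
\[
\sB(K)\asymp_{p,\tau,r}\sG(K)\asymp_{p,\tau,r}b(K)\asymp_{p,\tau,r}w(K).
\]
Moreover, $w(K)\lesssim_{p,\tau}w_Y(K)$ for every Sudakov vector $Y$.
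\end{theorem}

The equivalence of $b(K)$ and $w(K)$ here is classical; the new assertions
concern $\sB$, $\sG$ and $w_Y$. Convexity alone does not suffice for them.

\begin{theorem}\label{m-3}
For every $d\ge2$ there are a symmetric polytope $K\subset\R^d$ and a Sudakov
vector $Y$ such that
\[
\sB(K)\le\sG(K)\lesssim_rw_Y(K)\lesssim1,
\qquad
w(K)\gtrsim b(K)\gtrsim\log d.
\]
The order $\log d$ is optimal: for every bounded non-empty $T\subset\R^d$ and
every Sudakov vector $Y$,
\[
w(T)\lesssim\log d\cdot\min\{\sG(T),w_Y(T)\},
\qquad
b(T)\lesssim_r\log d\cdot\sB(T).
\]
\end{theorem}

For a real Banach space $X$, let $\mathcal K(X)$ be the class of all sets
$u(B_F)$, where $B_F$ is the unit ball of a finite-dimensional subspace
$F\subset X$ and $u:F\to\R^d$ is linear, with $d$ arbitrary. Let $L_0$ be the
universal constant of Proposition~\ref{prop:subgaussian}.

\begin{theorem}\label{m-4}
A real Banach space $X$ has type $p$ for some $p>1$ if and only if any one of
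the following holds for all $K\in\mathcal K(X)$, with $C$ independent of $K$
and $Y$.
\begin{enumerate}[label=(\roman*)]
\item $w(K)\le C\sG(K)$.
\item $b(K)\le C\sB(K)$.
\item $w(K)\le Cw_Y(K)$ for every Sudakov vector $Y$.
\item $w(K)\le Cw_Y(K)$ for every Sudakov vector $Y$ such that
$\E e^{\langle Y,t\rangle}\le e^{L_0\|t\|_2^2}$ for all $t$.
\end{enumerate}
\end{theorem}

Pisier's theorem places most of a suitable Gaussian measure inside $K$. The
main work in Theorem~\ref{m-1} is to replace this measure by a product set
which lies in $K$ entirely. The tool is Lemma~\ref{lem:halving}. It replaces a
random vector by the average of two independent copies, at a controlled cost in
volume. It loses no multiplicative constant and can therefore be iterated. For
Theorem~\ref{m-3} we construct one bounded process which has $k$ given bounded
processes as conditional expectations, using only $L^k$ dimensions.

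Section~\ref{sec:classical} collects the known results that we need and the
easy comparisons. Theorems~\ref{m-1}--\ref{m-4} are proved, in this order, in
Sections~\ref{sec:sums}--\ref{sec:subgaussian}. Section~\ref{sec:examples}
treats variables with regular log-concave tails and Schatten balls.

\section{Classical results and basic comparisons}\label{sec:classical}

The letters $L$ and $c$ stand for positive universal constants, not
necessarily the same at each occurrence.

We have $b(T)\lesssim w(T)$, and the inequalities of Sudakov and Dudley give
\begin{equation}\label{eq:sudakov}
\sud(T)\lesssim w(T)\lesssim\log(2d)\sud(T);
\end{equation}
see \cite[Theorems~7.4.1 and~8.1.13]{ver}. Khintchine's inequality gives
$\diam T\lesssim b(T)$. We use Talagrand's minoration for Bernoulli processes
\cite{tala2} in the following form, which is also the case of one generation
in \cite[Proposition~5.1]{hww}: for finite $S$,
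\begin{equation}\label{eq:bsudakov}
\psi(s-t)^2\ge\log|S|\ \text{ for all distinct }s,t\in S
\quad\Longrightarrow\quad b(S)\gtrsim\log|S|.
\end{equation}
In the other direction, let $(\mathcal A_n)_{n\ge1}$ be an increasing sequence
of partitions of $T$ with $|\mathcal A_n|\le N_n$, and suppose that
$\varphi^{\mathrm B}_{i_n}\le2^n$ on each member of $\mathcal A_n$. Then
\begin{equation}\label{eq:bupper}
b(T)\lesssim_rr^{-j_0}+\sum_{n\ge1}2^nr^{-i_n};
\end{equation}
see \cite[Theorem~2.4]{hww} and \cite{talab}. By Jensen's inequality, for
every $\sigma$-field $\mathcal F$,
\begin{equation}\label{eq:jensen}
w_Y(T)\ge w_{\E(Y\mid\mathcal F)}(T).
\end{equation}

\begin{theorem}[Talagrand \cite{tala1,talab}]\label{thm:mm}
Every compact non-empty $U\subset\R^d$ has subsets $U_l$ with $|U_l|\le N_l$
and
\[
\sup_{u\in U}\sum_{l\ge1}2^{l/2}\dist(u,U_l)\lesssim w(U),
\]
where $\dist$ is the Euclidean distance.
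\end{theorem}

\begin{theorem}[Pisier \cite{pis}]\label{thm:pisier}
Given $p>1$ and $\tau$, there are $p_*>1$, $\tau_*$ and $\kappa$ with the
following property. If a symmetric convex body $K\subset\R^d$ has type
$(p,\tau)$, then the dual norm $h_K$ has type $(p_*,\tau_*)$. Moreover, for
every measurable $f:\R^d\to K$, the matrix $Q=\E f(g)g^{\top}$ satisfies
$\E\|Qg\|_K\le\kappa$.
\end{theorem}

This is the equivalence of non-trivial type with $K$-convexity, which is a
self-dual property; see also \cite[Chapter~2]{pisb}. Uniform constants are
obtained by applying it to $\ell_2$-sums of spaces of type $(p,\tau)$.

\begin{lemma}\label{lem:split}
Let $\R^d$ be the orthogonal sum of at most three subspaces, and let $S$ be
finite and $a$-separated. The projection of $S$ onto one of the subspaces
contains an $a/4$-separated set $S'$ with $\log|S'|\ge\frac13\log|S|$.
\end{lemma}

\begin{proof}
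Take a maximal $a/4$-separated subset of each projection, and assign to
$t\in S$ the list of points nearest to its projections. Two points with the
same list are at distance at most $\sqrt3a/2<a$, so they coincide.
\end{proof}

\begin{proposition}\label{prop:basic}
For every bounded non-empty $T\subset\R^d$ and every Sudakov vector $Y$,
\begin{gather}
\sB(T)\le\sG(T)\lesssim_rw_Y(T),\qquad \sB(T)\lesssim_rb(T),
\label{eq:easy}\\
w(T)\lesssim\log(2d)\,\sG(T),\qquad b(T)\lesssim_r\log(2d)\,\sB(T).
\label{eq:logs}
\end{gather}
\end{proposition}

\begin{proof}
We may assume that $T$ is not a point. The first inequality follows from
$\varphi^{\mathrm B}\le\varphi^{\mathrm G}$. In an additive $\varphi$-tree,
distinct points of $S_n$ satisfy $\varphi_{j_n+2}>2^n$, and
$2^n/3\le\log|S_n|\le2^n$. Thus $w_Y(S_n)\gtrsim_r2^nr^{-j_n}$ for the
Gaussian family. For the Bernoulli family, \eqref{eq:bsudakov} gives the same
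bound for $b(S_n)$. Now \eqref{eq:easy} follows from \eqref{eq:additive} and
$r^{-j_0}\le r\diam T$.

Let $\varphi$ be either family and put $\sigma=\sigma_\varphi(T)$. For $n\ge1$
choose $j_n$ with $\sigma<2^nr^{-j_n}\le r\sigma$. There is no additive tree
with $I=\{n\}$ and parameter $j_n$. Hence fewer than $N_n/2$ sets of the form
$\{s:\varphi_{j_n+2}(s,t)\le2^n\}$ cover $T$.

In the Gaussian case these sets are balls of radius at most $2^{-n/2}\sigma$.
Therefore $\sud(T)\lesssim\sigma$, and we apply \eqref{eq:sudakov}.

In the Bernoulli case, turn each cover into a partition. Let
$\mathcal A_{n+2}$ be the common refinement of the first $n$ of them, and put
$\mathcal A_1=\mathcal A_2=\{T\}$. Since $\psi$ is subadditive, we may take
$i_{n+2}=j_n+2$ and $i_1=i_2=j_0$ in \eqref{eq:bupper}. Each term is then at
most $L\sigma$. Since $\varphi_j^{\mathrm B}\le d$ for all $j$, the numbers
$i_n$ with $2^n\ge d$ may be taken arbitrarily large. This proves
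\eqref{eq:logs}.
\end{proof}

\section{Orthogonal sums and the proof of Theorem~\ref{m-1}}\label{sec:sums}

\subsection{Averaging two copies}

\begin{lemma}\label{lem:halving}
Let $V,V'$ be independent copies of an integrable random vector in $\R^d$, and
let $A\subset\R^d$ be finite and non-empty. Every compact convex set
$C\subset B_H$ of positive volume has a compact convex subset $C'$ such that
\[
\vol_H(C')\ge\frac{\vol_H(C)}{|A|+1},
\qquad
\E h_{C'}(V)\le\E h_C\Bigl(\frac{V+V'}2\Bigr)+2\E\dist(V,A).
\]
\end{lemma}

\begin{proof}
Suppose first that $V$ takes values in $A$. Put
\[
\Phi(a):=\E h_C(a+V),\qquad \mu:=\tfrac12\E\Phi(V)=\tfrac12\E h_C(V+V').
\]
The set $C$ is covered by the $|A|+1$ compact convex sets
\begin{align*}
C_*&:=\{x\in C:\langle x,v\rangle\le\Phi(v)-\mu\text{ for all }v\in A\},\\
C_a&:=\{x\in C:\langle x,a\rangle\ge\Phi(a)-\mu\},\qquad a\in A.
\end{align*}
Let $C'$ be one of largest volume. If $C'=C_*$, then
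$\E h_{C'}(V)\le\E\Phi(V)-\mu=\mu$. If $C'=C_a$, then for $x\in C'$ and every
$v$,
\[
\langle x,v\rangle\le h_C(a+v)-\langle x,a\rangle\le h_C(a+v)-\Phi(a)+\mu.
\]
Again $\E h_{C'}(V)\le\mu$.

In general, apply this to a measurable choice of a point of $A$ nearest to
$V$. Since $h_C$ and $h_{C'}$ are $1$-Lipschitz, each side of the inequality
changes by at most $\E\dist(V,A)$.
\end{proof}

The sets $A$ will come from the majorizing-measure theorem.

\begin{lemma}\label{lem:nets}
Let $K\subset\R^d$ be a symmetric convex body, and let $\Lambda$ be a
symmetric matrix with $\E\|\Lambda g\|_K\le1$. Let $W$ be a random vector with
$\E h_K(W)^2\le\beta^2$. There are non-empty sets $A_l$, $l\in\mathbb Z$, with
$A_l=\{0\}$ for $l\le1$ and $|A_l|\le N_l$ for $l\ge1$, such that
\[
\sum_{l\in\mathbb Z}2^{l/2}\,\E\dist(\Lambda W,A_l)\lesssim\beta.
\]
\end{lemma}

\begin{proof}
By homogeneity take $\beta=1$. Put $K^\circ=\{h_K\le1\}$ and
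$U=\Lambda K^\circ$. Then $w(U)=\E\|\Lambda g\|_K\le1$. Since $U$ is
symmetric, $\|u\|_2\le L$ on $U$. Let $(U_l)$ be given by
Theorem~\ref{thm:mm}, and put
\[
A_l:=\bigcup_{m=1}^{N_{l-1}}mU_{l-1},\qquad l\ge2.
\]
Then $|A_l|\le N_{l-1}^2=N_l$. The variable $R=\lfloor h_K(W)\rfloor+1$
satisfies $\E R^2\le4$ and $\Lambda W/R\in U$. For $l\ge2$,
\[
\dist(\Lambda W,A_l)\le R\dist(\Lambda W/R,U_{l-1})+LR\mathbf 1_{\{R>N_{l-1}\}}.
\]
The last term has expectation at most $4L/N_{l-1}$. For $l\le1$ the distance
is at most $LR$. Multiply by $2^{l/2}$, sum, and take expectations.
\end{proof}

\subsection{From a Gaussian measure to a product set}

\begin{proposition}\label{prop:product}
Let $K\subset\R^d$ be a symmetric convex body such that $h_K$ has type
$(p_*,\tau_*)$. Let $P_0,\ldots,P_q$ be the projections onto mutually
orthogonal subspaces $H_n$ with $\dim H_n=2^n$. Suppose that
$\Lambda=\sum_n\lambda_nP_n$, where $\lambda_n\ge0$, satisfies
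$\E\|\Lambda g\|_K\le1$. Then there are compact convex symmetric sets
$C_n\subset B_{H_n}$ with $\vrad(C_n)\ge1/10$ and
\[
\sum_{n=0}^q2^{n/2}\lambda_nC_n\subset L\tau_*(1-1/p_*)^{-2}K.
\]
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the set of all sequences $C=(C_n)$ of compact convex
symmetric sets with $C_n\subset B_{H_n}$ and $\vrad(C_n)\ge1/10$. The support
function of $\sum_n2^{n/2}\lambda_nC_n$ is
\[
F_C(y):=\sum_{n=0}^q2^{n/2}h_{C_n}(\Lambda y).
\]
We claim that for every symmetric random vector $Y$ with values in $K^\circ$
there is $C\in\mathcal C$ such that
\begin{equation}\label{eq:average}
\E F_C(Y)\le M:=L\tau_*(1-1/p_*)^{-2}.
\end{equation}

For $s\ge0$, let $W_s$ be the average of $2^s$ independent copies of $Y$, and
put $Z_s=\Lambda W_s$. By symmetry and the type assumption,
\[
\bigl(\E h_K(W_s)^2\bigr)^{1/2}\le\tau_*2^{-s(1-1/p_*)}.
\]
Let $(A_{s,l})_l$ be the sets given by Lemma~\ref{lem:nets} for $W_s$, and put
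$\delta_{s,l}=\E\dist(Z_s,A_{s,l})$. Thus
\begin{equation}\label{eq:deltas}
\sum_{l\in\mathbb Z}2^{l/2}\delta_{s,l}\lesssim\tau_*2^{-s(1-1/p_*)}.
\end{equation}
Put $\ell_s=\lceil2\log_2(s+1)\rceil$, so that
$(s+1)^2\le2^{\ell_s}\le2(s+1)^2$.

Fix $n$, and let $s_n$ be the least $s\ge0$ with $\ell_s\ge n$. Start with
$C^{(s_n)}=B_{H_n}$. For $s=s_n-1,\ldots,0$, obtain $C^{(s)}$ from $C^{(s+1)}$
by Lemma~\ref{lem:halving}, with $V=Z_s$ and $A=A_{s,n-\ell_s}$. Then
\[
\E h_{C^{(s)}}(Z_s)\le\E h_{C^{(s+1)}}(Z_{s+1})+2\delta_{s,n-\ell_s}.
\]
For $s=s_n$ we have $A_{s,n-\ell_s}=\{0\}$, and hence
$\E h_{C^{(s)}}(Z_s)\le\delta_{s,n-\ell_s}$. It follows that
\begin{equation}\label{eq:one-block}
\E h_{C^{(0)}}(\Lambda Y)\le2\sum_{s\ge0}\delta_{s,n-\ell_s}.
\end{equation}
Since $N_l+1\le4^{2^l}$,
\[
\frac{\vol(B_{H_n})}{\vol(C^{(0)})}
\le\prod_{s<s_n}4^{2^{n-\ell_s}}\le4^{2^n\pi^2/6}\le10^{2^n}.
\]
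Put $C_n=\frac12(C^{(0)}-C^{(0)})$. The Brunn--Minkowski inequality gives
$\vrad(C_n)\ge1/10$. As $Y$ is symmetric, \eqref{eq:one-block} remains true
with $C_n$ in place of $C^{(0)}$. By \eqref{eq:deltas},
\[
\E F_C(Y)\le2\sum_{s\ge0}2^{\ell_s/2}\sum_{l\in\mathbb Z}2^{l/2}\delta_{s,l}
\lesssim\tau_*\sum_{s\ge0}(s+1)2^{-s(1-1/p_*)}.
\]
This proves \eqref{eq:average}.

By the Brunn--Minkowski inequality, $\{F_C:C\in\mathcal C\}$ is a convex set
of continuous functions on $K^\circ$. Suppose that it is disjoint from the
open convex set $\{f:\max f<2M\}$. The Hahn--Banach theorem then gives a
probability measure $\nu$ on $K^\circ$ with $\int F_C\,d\nu\ge2M$ for all
$C\in\mathcal C$. The functions $F_C$ are even, so $\nu$ may be taken
symmetric. This contradicts \eqref{eq:average}. Hence some $C\in\mathcal C$
satisfies $F_C\le2Mh_K$, which is the required inclusion.
\end{proof}

\subsection{Proof of Theorem~\ref{m-1}}

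\begin{proof}[Proof of Theorem~\ref{m-1}]
Passing to the span of $K$, we may assume that $K$ is a body in $\R^d$. Choose
a measurable $f:\R^d\to K$ with $\langle f(x),x\rangle=h_K(x)$, and put
$Q=\E f(g)g^\top$. Then $\operatorname{tr}Q=w(K)$, and
$\E\|Qg\|_K\le\kappa$ by Theorem~\ref{thm:pisier}.

Let $\mu_1\ge\cdots\ge\mu_d$ be the eigenvalues of $(QQ^\top)^{1/2}$, with
orthonormal eigenvectors $v_i$. Then $\sum_i\mu_i\ge w(K)$, and $Qg$ has the
law of $\sum_i\mu_ig_iv_i$. Let $q$ be the largest integer with
$2^{q+1}-1\le d$. For $0\le n\le q$ put
\[
H_n:=\operatorname{span}\{v_i:2^n\le i<2^{n+1}\},
\qquad
\lambda_n:=\mu_{2^{n+1}-1}/\kappa.
\]
By the contraction principle, $\Lambda=\sum_n\lambda_nP_n$ satisfies
$\E\|\Lambda g\|_K\le1$. Also $\mu_1=\kappa\lambda_0$, and
$\mu_i\le\kappa\lambda_n$ for $2^{n+1}\le i<2^{n+2}$. Therefore
\[
w(K)\le3\kappa\sum_{n=0}^q2^n\lambda_n.
\]
By Theorem~\ref{thm:pisier}, Proposition~\ref{prop:product} applies. It gives
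the theorem with $R_n=c(p,\tau)2^{n/2}\lambda_n$.
\end{proof}

\section{Additive trees and the proof of Theorem~\ref{m-2}}\label{sec:trees}

The subspaces $H_n$ need not be coordinate subspaces, whereas $\psi$ depends
on the coordinates. The next lemma deals with this.

\begin{lemma}\label{lem:packing}
There is a universal $\alpha\in(0,1)$ with the following property. Let
$H\subset\R^d$ be a subspace of dimension $D$, and let $C\subset B_H$ be
compact with $\vrad(C)\ge1/10$. Then $\sqrt D\,C$ contains $2^D$ points such
that $\psi(x-y)>\alpha\sqrt D$ for any two of them.
\end{lemma}

\begin{proof}
Put $f(u)=\exp(-u^2-\alpha^{-2}(u^2\wedge1))$, with $\alpha$ so small that
$e^5\int_\R f\le1/10$. Let $P$ be the projection onto $H$. Put
$c_i=\|Pe_i\|_2^2\le1$ and $v_i=Pe_i/\sqrt{c_i}$, omitting the indices with
$c_i=0$. Then $\sum_ic_iv_i\otimes v_i$ is the identity of $H$, and
$\sum_ic_i=D$. Ball's form of the Brascamp--Lieb inequality \cite{ball} gives
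\[
\int_H\prod_if(\langle x,v_i\rangle)^{c_i}\,dx\le\Bigl(\int_\R f\Bigr)^D.
\]
The integrand equals $\exp(-\|x\|_2^2-\alpha^{-2}\sum_ix_i^2\wedge c_i)$. It
is at least $e^{-5D}$ on
\[
\Omega:=\{x\in H:\|x\|_2\le2\sqrt D,\ \psi(x)\le\alpha\sqrt D\}.
\]
Hence $\vol_H(\Omega)\le10^{-D}$. The ball $\sqrt DB_H$ contains a cube of
side $2$, so $\vol_H(\sqrt DC)\ge5^{-D}$. Thus fewer than $2^D$ translates of
$\Omega$ cannot cover $\sqrt DC$, and the points can be chosen one at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{m-2}]
By \eqref{eq:easy} and $b\lesssim w$, it suffices to prove
$w(K)\lesssim_{p,\tau}\sB(K)$; for the last assertion one takes $r=4$. We may
assume that $K\ne\{0\}$. Take $R_n$ and $C_n$ from Theorem~\ref{m-1}, and put
\[
a_n:=2^{n/2}R_n,\qquad \nu_n:=2^{-n/2}R_n.
\]

We first discard some indices, much as in \cite[Lemma~2.9.5]{talab}. Let
\[
J_0:=\{n:a_n>0,\ a_m\le2^{(m-n)/4}a_n\text{ for all }m>n\}.
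\]
If $a_n>0$ and $m$ maximizes $2^{-m/4}a_m$ among the indices $m\ge n$, then
$m\in J_0$ and $a_n\le2^{-(m-n)/4}a_m$. Hence
$\sum_na_n\lesssim\sum_{n\in J_0}a_n$.

Fix a universal integer $\ell$ with $\sum_{i\ge1}2^{-i\ell/4}\le\alpha/4$. In
particular $2^{-\ell}\le\alpha^2/4$. Divide $\{n\in J_0:n>\ell\}$ into residue
classes modulo $\ell$, and let $J$ be the class on which the sum of the $a_n$
is largest. Every $C_n$ contains the origin, so any partial sum of the sets
$R_nC_n$ lies in $K$. In particular $R_n\le10\diam K$. Therefore
\begin{equation}\label{eq:selected}
\sum_na_n\lesssim r^{-j_0}+\sum_{n\in J}a_n.
\end{equation}
For $n\in J$ and $m>n$ we have $R_m\le2^{-(m-n)/4}R_n$. Thus
\begin{equation}\label{eq:tail}
2\sum_{m\in J,\,m>n}R_m\le\frac\alpha2R_n.
\end{equation}

For $n\in J$, Lemma~\ref{lem:packing} gives a set $S_n\subset R_nC_n$ of
$N_{n-\ell}/2$ points such that $\psi((s-s')/\nu_n)>\alpha2^{n/2}$ for
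distinct $s,s'\in S_n$. Let $x,x'\in\sum_{m\in J}S_m$ be two sums whose terms
first differ at the index $n$. The function $\psi$ is $1$-Lipschitz for the
Euclidean norm, so \eqref{eq:tail} gives
\[
\psi\bigl((x-x')/\nu_n\bigr)^2>\frac{\alpha^2}42^n\ge2^{n-\ell}.
\]
Choose an integer $j_n$ with $\nu_n\le r^{-j_n}<r\nu_n$. Then
$r^{j_n+2}\ge1/\nu_n$, and so $\varphi^{\mathrm B}_{j_n+2}(x,x')>2^{n-\ell}$.
After the index $n$ is replaced by $n-\ell$, the sets $S_n$ form an additive
$\varphi^{\mathrm B}$-tree in $K$. Consequently
\[
\sB(K)\ge r^{-j_0}+2^{-\ell}\sum_{n\in J}a_n.
\]
The result follows from \eqref{eq:selected} and Theorem~\ref{m-1}.
\end{proof}

\section{Riesz products and the proof of Theorem~\ref{m-3}}\label{sec:riesz}

Fix $k\ge2$ and put
\[
d_n:=2^{k+n}\quad(1\le n\le k),
\qquad
E:=\R^{d_1}\oplus\cdots\oplus\R^{d_k}.
\]
We first construct one random vector in each block. Together these vectors
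satisfy Sudakov's minoration. We then add a correction, in new coordinates,
which makes the supremum of their sum small.

\subsection{The blocks}

\begin{lemma}\label{lem:maps}
There are an integer $M\le L^k$ and linear maps
$U_{n,\omega}:\R^{d_n}\to\R^k$, $1\le\omega\le M$, such that the following
hold for each $n$.
\begin{enumerate}[label=(\roman*)]
\item For every $x\in\R^{d_n}$, the inequality
$\|U_{n,\omega}x\|_2\ge c\sqrt{d_n}\|x\|_2$ fails for at most $4^{-k}M$ values
of $\omega$.
\item The set
\[
T_n:=\bigl\{x\in\{-1/d_n,1/d_n\}^{d_n}:
\|U_{n,\omega}x\|_2\le1\text{ for all }\omega\bigr\}
\]
has at least $2^{d_n-1}$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=L_12^{10k}$, where $L_1$ is a large integer. Take independent standard
Gaussian $k\times d_n$ matrices $\Gamma_1,\ldots,\Gamma_M$. For a unit vector
$x$, the usual tail bounds for the chi-square law give
\[
\P\bigl(\|\Gamma_1x\|_2<\sqrt k/14\bigr)\le(\sqrt e/14)^k\le8^{-k},
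\qquad
\P\bigl(\|\Gamma_1x\|_2>L_2\sqrt k\bigr)\le\frac1{8M},
\]
where $L_2$ depends only on $L_1$.

The sets $\{\Gamma:\|\Gamma x\|_2<\sqrt k/14\}$ are half-spaces in the
variable $\Gamma^\top\Gamma$. They form a class of VC dimension at most
$d_n^2+1$. By \cite[Theorem~8.3.23]{ver}, the largest difference between their
empirical frequencies and their probabilities has expectation at most
$Ld_n/\sqrt M$. Since $d_n\le4^k$, this is at most $8^{-k}/4$ for large $L_1$.
Hence, with probability at least $3/4$, all the frequencies are at most
$2\cdot8^{-k}\le4^{-k}$.

Put $U_{n,\omega}=L_2^{-1}\sqrt{d_n/k}\,\Gamma_\omega$. On the preceding event
(i) holds with $c=1/(14L_2)$. Each $x\in\{-1/d_n,1/d_n\}^{d_n}$ has norm
$d_n^{-1/2}$, so it lies outside $T_n$ with probability at most $1/8$. By
Markov's inequality, (ii) also holds with probability at least $3/4$.
\end{proof}

Put $T_*=T_1\times\cdots\times T_k\subset E$. The set $T_n$ is symmetric, and
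$h_{T_n}(\varepsilon)=1$ whenever $\varepsilon/d_n\in T_n$. Hence
\begin{equation}\label{eq:Tstar}
b(T_*)\ge k/2,\qquad \log|T_*|\le2\cdot4^k.
\end{equation}
Let $\omega$ be uniform on $\{1,\ldots,M\}$ and let $\theta_1,\ldots,\theta_k$
be uniform on the sphere $S^{k-1}$, all independent. Define
\[
Y_n:=U_{n,\omega}^\top\theta_n\in\R^{d_n}\subset E.
\]

\begin{lemma}\label{lem:blocks}
For every finite non-empty $S\subset E$,
\[
\sud(S)\lesssim\max_{n\le k}w_{Y_n}(S).
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume that the maximum is at most $1$. Let $P_n$ be the
projection onto $\R^{d_n}$, and let $S'\subset P_nS$ be $a$-separated with
$|S'|\le2^k$. There are at most $4^k/2$ pairs in $S'$. By
Lemma~\ref{lem:maps}(i), for at least half of the values of $\omega$ the images
of the points of $S'$ under $U_{n,\omega}$ are at mutual distance at least
$ca\sqrt{d_n}$. Since $w_{\theta_n}\ge w/\sqrt k$, \eqref{eq:sudakov} gives
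\[
1\ge w_{Y_n}(S')\gtrsim a\sqrt{d_n\log|S'|/k}.
\]
Taking $|S'|=2$, we get $\diam P_nS\lesssim\sqrt{k/d_n}$, and hence
$\diam S\lesssim\sqrt{k2^{-k}}$. Taking $|S'|=2^k$, we see that $2^k$ balls of
radius $L/\sqrt{d_n}$ cover $P_nS$. Thus $S$ is covered by $2^{k^2}$
translates of $LQ$, where
\[
Q:=\prod_{n\le k}d_n^{-1/2}B_{\R^{d_n}}.
\]

Let $u>0$. If $d_n\le u$, cover the $n$th factor of $Q$ by at most
$(3u/d_n)^{d_n}$ balls of radius $\sqrt{d_n}/u$. Leave the other factors as
they are. Since $(d_n)$ is geometric,
\[
\sum_{d_n\le u}d_n\log\frac{3u}{d_n}\le Lu,
\qquad
\sum_{d_n\le u}\frac{d_n}{u^2}+\sum_{d_n>u}\frac1{d_n}\le\frac4u.
\]
So $Q$ is covered by at most $e^{Lu}$ balls of radius $2/\sqrt u$.

Now consider an $a$-separated subset of $S$ with $e^m\ge2$ points. If
$m\le2k^2$, then $a\sqrt m\lesssim k\diam S\lesssim1$. If $m>2k^2$, take
$u=cm$ with $c$ small. Then fewer than $e^m$ balls of radius $L/\sqrt m$ cover
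$S$, and again $a\sqrt m\lesssim1$.
\end{proof}

\subsection{The correction}

The next proof uses the imaginary part of a Riesz product. The idea of
correcting a linear function to a bounded function in few dimensions comes
from Bourgain's lower bound for the $K$-convexity constant \cite{bou}. The
reduction of dimension is that of Johnson and Lindenstrauss \cite{jl}.

\begin{lemma}\label{lem:glue}
There are $D\le L^k$, a map $F:T_*\to\R^D$, and a bounded random vector $W$ in
$\R^D$, depending only on $\omega,\theta_1,\ldots,\theta_k$, such that
$\E(W\mid\omega,\theta_n)=0$ for every $n$ and
\[
\E\max_{t\in T_*}\Bigl|\sum_{n\le k}\langle Y_n,t\rangle
+\langle W,F(t)\rangle\Bigr|\lesssim1.
\]
\end{lemma}

\begin{proof}
Let $\mathcal H=\R\oplus\R^k\oplus(\R^k\otimes\R^k)$, and extend its inner
product bilinearly to the complexification. For $\|y\|_2\le1$ and
$\theta\in S^{k-1}$ put
\[
\Psi(y):=(1,y,y\otimes y),
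\qquad
\Phi(\theta):=(1,\mathrm i\theta,k^{-1}\mathrm{Id}-\theta\otimes\theta).
\]
Both vectors have Hilbert norm at most $\sqrt3$, and
$\E\Phi(\theta_n)=e_0:=(1,0,0)$. With $z=\langle\theta,y\rangle\in[-1,1]$,
\[
\langle\Phi(\theta),\Psi(y)\rangle=1+\mathrm iz-z^2+\|y\|_2^2/k.
\]
Since $|1+\mathrm iz-z^2|^2=1-z^2+z^4\le1$, this number has modulus at most
$1+1/k$.

Let $\xi_n\in\mathcal H^{\otimes k}$ be the tensor with $(0,\theta_n,0)$ in
the $n$th place and $e_0$ in all other places. For $t=(t_1,\ldots,t_k)\in T_*$
define
\[
\xi:=\operatorname{Im}\bigotimes_{n\le k}\Phi(\theta_n)-\sum_{n\le k}\xi_n,
\qquad
\zeta_\omega(t):=\bigotimes_{n\le k}\Psi(U_{n,\omega}t_n).
\]
Then $\|\xi\|_2\le2\cdot3^{k/2}$ and $\|\zeta_\omega(t)\|_2\le3^{k/2}$. By
independence, each of the two terms in $\xi$ has conditional expectation
$\xi_n$ given $(\omega,\theta_n)$. Thus $\E(\xi\mid\omega,\theta_n)=0$.
Moreover $\langle\xi_n,\zeta_\omega(t)\rangle=\langle Y_n,t\rangle$, and so
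\begin{equation}\label{eq:riesz}
\Bigl|\sum_{n\le k}\langle Y_n,t\rangle+\langle\xi,\zeta_\omega(t)\rangle\Bigr|
=\Bigl|\operatorname{Im}\prod_{n\le k}
\langle\Phi(\theta_n),\Psi(U_{n,\omega}t_n)\rangle\Bigr|
\le(1+1/k)^k\le e.
\end{equation}

It remains to lower the dimension. Put $m=36^k$, and let
$G:\mathcal H^{\otimes k}\to\R^m$ have independent $N(0,1/m)$ entries. Fix
$\omega$ and $\xi\ne0$, and write $\zeta_\omega(t)=\beta_t\xi+\zeta'_t$ with
$\zeta'_t\perp\xi$. Then
\[
\Delta_t:=\langle G\xi,G\zeta_\omega(t)\rangle-\langle\xi,\zeta_\omega(t)\rangle
=\beta_t\bigl(\|G\xi\|_2^2-\|\xi\|_2^2\bigr)+\langle G\xi,G\zeta'_t\rangle.
\]
Here $|\beta_t|\le3^{k/2}/\|\xi\|_2$, and the bracket has $L^2$ norm
$\|\xi\|_2^2\sqrt{2/m}$. Given $G\xi$, the last term is centered Gaussian with
variance at most $3^k\|G\xi\|_2^2/m$. By \eqref{eq:Tstar},
\[
\E_G\max_{t\in T_*}|\Delta_t|\lesssim3^k\sqrt{\log(2|T_*|)/m}\lesssim1.
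\]
If $\xi=0$, then $\Delta_t=0$. By Fubini's theorem we can fix $G$ so that
$\E\max_t|\Delta_t|\lesssim1$, the expectation now being over $\omega$ and the
$\theta_n$.

Take $D=Mm$ and $F(t)=(G\zeta_1(t),\ldots,G\zeta_M(t))$. Let $W$ equal $G\xi$
in the block with index $\omega$ and zero in the other blocks. Then
$\E(W\mid\omega,\theta_n)=0$ and
$\langle W,F(t)\rangle=\langle\xi,\zeta_\omega(t)\rangle+\Delta_t$. The lemma
follows from \eqref{eq:riesz}.
\end{proof}

\subsection{Proof of Theorem~\ref{m-3}}

\begin{proof}[Proof of Theorem~\ref{m-3}]
The second assertion follows from \eqref{eq:sudakov} and \eqref{eq:logs}. By
\eqref{eq:easy}, it remains to find $K$ and $Y$ with $w_Y(K)\lesssim1$ and
$b(K)\gtrsim\log d$. If $d$ is bounded by a universal constant, a segment and
a multiple of $g$ will do. Otherwise choose $k\asymp\log d$ such that
$\dim E+D\le d$. After adding zero coordinates to $F$ and $W$, we may assume
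that $\R^d=E\oplus\R^D$.

Let $g'$ be a standard Gaussian vector in $\R^D$, independent of everything
else. Choose $\eta>0$ with
$\eta\,\E\max_{t\in T_*}|\langle g',F(t)\rangle|\le1$, and put
\[
K:=\conv\{\pm(t,\eta F(t)):t\in T_*\},
\qquad
Y:=\Bigl(\sum_{n\le k}Y_n,\ \eta^{-1}W+g'\Bigr).
\]
Lemma~\ref{lem:glue} gives $w_Y(K)\lesssim1$. By \eqref{eq:jensen} and
\eqref{eq:Tstar}, $b(K)\ge b(T_*)\ge k/2$. Finally,
\[
\E(Y\mid\omega,\theta_n)=(Y_n,0),\qquad \E(Y\mid g')=(0,g').
\]
Let $S\subset\R^d$ be finite, and let $S_1$ and $S_2$ be its projections onto
$E$ and $\R^D$. By \eqref{eq:jensen}, \eqref{eq:sudakov}, and
Lemmas~\ref{lem:blocks} and~\ref{lem:split},
\[
w_Y(S)\gtrsim\max\{\sud(S_1),\sud(S_2)\}\gtrsim\sud(S).
\]
Thus a universal multiple of $Y$ is a Sudakov vector.
\end{proof}

\section{The subgaussian case and the proof of Theorem~\ref{m-4}}
\label{sec:subgaussian}

The vector just constructed has large variance in some directions. We now show
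that a subgaussian bound does not restore the majorizing-measure lower bound.

\begin{proposition}\label{prop:subgaussian}
There is a universal constant $L_0$ with the following property. For every
$k\ge2$ there are a dimension $d$, a symmetric polytope $K\subset\R^d$, and a
Sudakov vector $Y$ such that
\[
\E e^{\langle Y,t\rangle}\le e^{L_0\|t\|_2^2}\quad(t\in\R^d),
\qquad w_Y(K)\lesssim1,\qquad w(K)\gtrsim k.
\]
\end{proposition}

\begin{proof}
We define a rooted tree with generations $V_1,\ldots,V_k$ below the root. Put
$D_0=0$ and $D_n=|V_1|+\cdots+|V_n|$. Each vertex of generation $n-1$ has
$B_n$ children, where
\[
M_n:=k+D_{n-1},\qquad B_n:=2^{k^2M_n^2}.
\]
Note that $|V_n|\le B_n^2$. The coordinates of $\R^d$ are indexed by
$V_1\cup\cdots\cup V_k$.

For $v\in V_n$, let $g_v$ be standard Gaussian and let $\beta_v$ be $M_n^{-1}$
times a sum of $M_n^2$ random signs, all these variables being independent.
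Call $v$ \emph{marked} if $|g_v|>M_n$. Let $\chi_v$ be the indicator of the
event that no proper ancestor of $v$ is marked, and put
\[
Y_v:=\beta_v+\chi_vg_v.
\]
The $\chi_v$ are functions of the absolute values $|g_u|$. Conditioning on
these, we obtain
\[
\E e^{\langle Y,t\rangle}\le e^{\|t\|_2^2/2}\,\E\prod_v\cosh(g_vt_v)
=e^{\|t\|_2^2}.
\]

Let $K$ be the symmetric convex hull of the points
$\sum_{n\le k}e_{v_n}/(kM_n)$, where $(v_1,\ldots,v_k)$ is a branch. Following
at each step the child with the largest $g_v$, we get
\[
w(K)\gtrsim\sum_{n\le k}\frac{\sqrt{\log B_n}}{kM_n}\gtrsim k.
\]
On each branch at most one marked vertex has $\chi_v=1$. Also
$|\beta_v|\le M_n$ on $V_n$. Hence
\[
h_K(Y)\le2+\max_{n\le k}\max_{v\in V_n}\frac{|g_v|}{kM_n}.
\]
The maximum exceeds $u$ with probability at most
$2\sum_nB_n^2e^{-u^2k^2M_n^2/2}$. For $u\ge4$ this is at most
$2ke^{-u^2k^4/4}$. Therefore $w_Y(K)\lesssim1$.

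We turn to Sudakov's minoration. By Chebyshev's inequality,
$\E\chi_v\ge1-k/k^2\ge1/2$, and this number is the same for all $v\in V_n$.
Let $P_n$ be the projection onto the coordinates in $V_n$. Conditioning on
$(g_v)_{v\in V_n}$ or on $\beta=(\beta_v)$ in \eqref{eq:jensen}, we obtain
\begin{equation}\label{eq:two-bounds}
w_Y(S)\ge\tfrac12w(P_nS),\qquad w_Y(S)\ge w_\beta(S).
\end{equation}

Let $S$ be $a$-separated, with $m=\log|S|>0$. Let $n\le k$ be the largest
index with $D_{n-1}^2\le m$. Split the coordinates into the generations before
$n$, the generation $n$, and the generations after $n$. Let $S'$ be given by
Lemma~\ref{lem:split}, so that $m/3\le\log|S'|\le m$. By \eqref{eq:jensen},
$w_\beta(S)\ge w_\beta(S')$.

If $S'$ lies in the first group, it lies in dimension at most $\sqrt m$.
Comparing volumes gives $e^{m/3}\le(1+8\diam S'/a)^{\sqrt m}$. Hence, by
Khintchine's inequality, $w_\beta(S')\gtrsim\diam S'\gtrsim a\sqrt m$.

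If $S'$ lies in the second group, then $w(P_nS)\gtrsim a\sqrt m$ by
\eqref{eq:sudakov}.

In the third group every generation $l$ satisfies $M_l\ge D_n>\sqrt m$. Let
$Jx$ be obtained from $x$ by replacing each coordinate $x_v$, $v\in V_l$, by
$M_l^2$ coordinates equal to $x_v/M_l$. Then $w_\beta(S')=b(JS')$. Put
$\lambda=4\sqrt m/a$. If $x$ is the difference of two distinct points of $S'$,
then
\[
\psi(\lambda Jx)^2=\sum_{l>n}\sum_{v\in V_l}(\lambda x_v)^2\wedge M_l^2
\ge(\lambda\|x\|_2)^2\wedge m=m.
\]
By \eqref{eq:bsudakov}, $b(JS')\gtrsim m/\lambda\gtrsim a\sqrt m$.

In each case \eqref{eq:two-bounds} gives $w_Y(S)\gtrsim a\sqrt m$. It remains
to multiply $Y$ by a universal constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{m-4}]
If $X$ has type $(p,\tau)$, then so does every $K\in\mathcal K(X)$. Thus
(i)--(iv) follow from Theorem~\ref{m-2}.

Suppose that $X$ has no type $p>1$. Then $X$ contains the spaces $\ell_1^N$
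uniformly; see \cite[Chapter~9]{lt}. So for every $N$ there are
$x_1,\ldots,x_N\in X$ with
\[
\sum_i|a_i|\le\Bigl\|\sum_ia_ix_i\Bigr\|\le2\sum_i|a_i|,\qquad a\in\R^N.
\]
Given $P=\conv\{\pm t_1,\ldots,\pm t_N\}$, let $F$ be the span of the $x_i$
and put $ux_i=t_i$. Then $P/2\subset u(B_F)\subset P$. The polytopes of
Theorem~\ref{m-3}, together with \eqref{eq:easy}, now show that (i)--(iii)
fail. Those of Proposition~\ref{prop:subgaussian} show that (iv) fails.
\end{proof}

\begin{remark}
The dimension in Proposition~\ref{prop:subgaussian} is a tower of exponentials
whose height is of order $k$. We have not determined the worst loss in $\R^d$
for subgaussian Sudakov vectors.
\end{remark}

\section{Examples of Theorem~\ref{m-2}}\label{sec:examples}

\subsection{Variables with regular log-concave tails}

Let $X_1,\ldots,X_d$ be independent and symmetric, and suppose that
$U_i(x)=-\log\P(|X_i|\ge x)$ is convex with $U_i(1)=1$. Assume that
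$U_i(2x)\le C_0U_i(x)$ for $x\ge1$ and that $U_i'(0+)\ge1/C_0$. Put
$\widehat U_i(x)=x^2$ for $|x|\le1$ and $\widehat U_i(x)=2U_i(|x|)-1$
otherwise. The family considered in \cite[Section~5.1]{hww} is
\[
\varphi_j(s,t)=\inf\bigl\{u>0:h_{C(u)}(r^j(s-t))\le u\bigr\},
\qquad
C(u):=\Bigl\{a:\sum_i\widehat U_i(a_i)\le u\Bigr\},
\]
where $r$ is a power of $2$, large in terms of $C_0$. Since $C(1)$ is the
Euclidean ball, the initial index $j_0$ used there agrees with ours.

\begin{corollary}
Under these assumptions, every compact convex symmetric set $K$ of type
$(p,\tau)$ satisfies
\[
\E\sup_{t\in K}\sum_it_iX_i\asymp_{p,\tau,C_0,r}\sigma_\varphi(K).
\]
\end{corollary}

\begin{proof}
If $\psi(x)^2>u$, the vector
$a_i=\operatorname{sgn}(x_i)(|x_i|\wedge1)\sqrt u/\psi(x)$ lies in $C(u)$ and
satisfies $\langle a,x\rangle>u$. Hence $\varphi\ge\varphi^{\mathrm B}$. By
\cite[Theorem~5.1]{hww},
\[
\sB(K)\le\sigma_\varphi(K)\le\rho_\varphi(K)\lesssim_{C_0,r}w_X(K).
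\]
By Theorem~\ref{thm:pisier}, $h_K$ has non-trivial type, and hence finite
cotype, with constants depending only on $p$ and $\tau$. Also
$\P(|X_i|\ge x)\le e^{-x}$ for $x\ge1$. The contraction principle and the
Maurey--Pisier comparison in spaces of finite cotype
\cite[Proposition~9.14]{lt} give $w_X(K)\lesssim_{p,\tau}b(K)$. Now apply
Theorem~\ref{m-2}.
\end{proof}

\subsection{Ellipsoids and Schatten balls}

For $1<q<\infty$, the spaces $L_q$ and the Schatten classes $S_q$ have type
$\min(q,2)$. Theorems~\ref{m-1} and~\ref{m-2} therefore apply to all linear
images of finite-dimensional central sections of their unit balls. These sets
need not be unconditional. They include the rotated ellipsoids which are left
out in \cite[Remark~6.1]{hww}. In particular, the Bernoulli tree estimate
conjectured in \cite{hww} holds for them with additive trees, the constant
depending on $q$ and $r$.

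The coordinate rectangles of \cite[Section~6]{hww} are sums of segments. The
sets $C_n$ in Theorem~\ref{m-1} cannot be replaced by such sums. Indeed, let
$K$ be the unit ball of $S_q$ in the space of $m\times m$ matrices, with
$2<q<\infty$. Then $K$ contains $m^{-1/q}$ times the unit ball of the operator
norm, so $w(K)\gtrsim m^{3/2-1/q}$. Suppose that
$Z=\sum_i[-A_i,A_i]\subset K$, and let $g,g'$ be independent standard Gaussian
vectors in $\R^m$. Since $\|A\|_{\mathrm{HS}}\lesssim\E|\langle Ag',g\rangle|$,
\[
w(Z)\le\sum_i\|A_i\|_{\mathrm{HS}}
\lesssim\E h_Z(g\otimes g')
\le\E\|g\|_2\|g'\|_2\le m.
\]
Thus sums of segments lose at least a factor of order $m^{1/2-1/q}$ on $K$,
while additive trees lose only a constant.

\end{document}
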